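# Exact Jordan Chains of Integer Matrices, with Softly Optimal Bit Complexity for Few Jordan Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Las Vegas algorithm is presented for computing a generalized eigenspace of an $n\times n$ integer matrix $A$ exactly. Given an irreducible factor $f$ of the characteristic polynomial, it returns a Jordan-Krylov basis and the Jordan chains, written as integer polynomials in the eigenvalue. If a root of $f$ has $s$ Jordan blocks, the expected number of bit operations is $\tilde O(n^3s^{\omega-2}\beta)$. Here $\beta=\log_2(n\|A\|+n)$, and $\omega\in(2,3]$ is a feasible exponent of matrix multiplication. For $s$ at most polylogarithmic, this is worst-case optimal up to logarithmic factors. For arbitrary $s$ and $\omega\le1+\sqrt2$, a variant takes $\tilde O(n^{4-1/(\omega-1)}\beta)$ bit operations.

## 1. Introduction

The exact solution of eigenproblems is a classical subject of computer algebra. When field operations are counted, it is well understood. The Frobenius normal form can be computed in $O(n^3)$ operations (Storjohann, 1998), and in $O(n^\omega(\log\log n)^2)$ operations together with a transformation matrix (Neiger et al., 2024). For integer matrices, the running time also depends on the growth of the numbers involved.

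Tajima, Ohara and Terui (2022) introduced the Jordan-Krylov basis. They used it to express the Jordan chains belonging to an irreducible factor $f$ as polynomials in the eigenvalue. Their complexity theorem gives $O(n^2r^2)$ field operations, plus the cost of forming $f(A)$. Here $r\le n$ counts the basis vectors whose minimal annihilating polynomials are divisible by $f$, and $r$ is about $n$ in their experiments. The theorem assumes that at most one chain per root is longer than one, that the remaining factor of the characteristic polynomial is square-free, and that the minimal annihilating polynomials are given. It does not cover coefficient growth, which is substantial in their experiments.

Bit complexity has been studied for closely related problems. Kaltofen and Villard (2004) find the Frobenius form of an integer matrix, without a transformation, in subcubic Monte Carlo time. Giesbrecht and Storjohann (2002) find a transformation with entries of $\tilde O(n^2\beta)$ bits in $\tilde O(n^5\beta+n^4\beta^2)$ bit operations. Building on that work, Dey et al. (2023) approximate a Jordan form and basis within $\epsilon$ in $\tilde O(n^{\omega+3}\beta+n^4\beta^2+n^\omega\log(1/\epsilon))$ bit operations. Even for entries of $O(n\beta)$ bits, repeating an $O(n^\omega)$ field algorithm modulo enough primes gives only $\tilde O(n^{\omega+1}\beta)$.

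In this paper we compute the same objects as Tajima et al., from $A$ and $f$ alone and with no assumption on the Jordan structure. The algorithm is randomized, but its output is always correct. The main result, Theorem 11, has three aspects.

First, the expected cost is $\tilde O(n^3s^{\omega-2}\beta)$ bit operations, where $s$ is the number of Jordan blocks for one root of $f$. The output integers have $O(n\beta)$ bits. The degree of $f$, the lengths of the chains and the structure at the other eigenvalues are unrestricted.

Second, this bound is softly optimal for matrices with at most polylogarithmic $s$, even with classical matrix multiplication. Indeed, we exhibit matrices with $s=1$ for which every explicitly written output has $\Omega(n^3\log\|A\|)$ bits.

Third, if $\omega\le1+\sqrt2$, a variant costs $\tilde O(n^{4-1/(\omega-1)}\beta)$ for every $s$. This exponent is strictly less than $\omega+1$. For $\omega=2.372$ (Vassilevska Williams et al., 2024) it is below $3.272$. Both bounds also hold for a transformation to the Frobenius form, with $s$ the number of nonconstant invariant factors.

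The closest source for the method is Villard (2026), on division-free determinants. He repeatedly halves the block size of a projected Krylov sequence and doubles its length, keeping the terms exact and the recurrence truncated. Section 4.2 adapts this idea to unprojected integer sequences. Section 4.4 rests on the outer product adjoint formula of Storjohann (2015), as accelerated by Birmpilis et al. (2023). Isolating invariant factors by random projections goes back to Kaltofen et al. (1990). What we add is a determinantal choice of Jordan chains that has short coefficients and can be evaluated cheaply from the Krylov data, and its combination with these tools.

Section 2 reduces Jordan chains to root vectors, and Section 3 gives a formula for root vectors. Section 4 describes the algorithm. Section 5 contains the main theorem and the lower bound, and Section 6 works through an example.

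## 2. Root vectors and Jordan chains

Let $A\in\mathbb Z^{n\times n}$ with $n\ge2$, let $\chi_A$ be its characteristic polynomial, and let $E$ denote an identity matrix. We write $\|\cdot\|$ for the largest absolute value of an entry or coefficient, and put $\beta=\log_2(n\|A\|+n)$. The notation $\tilde O$ omits powers of $\log(n\beta)$.

Let $\varphi_1,\dots,\varphi_n\in\mathbb Z[\lambda]$ be the monic invariant factors of $A$, with $\varphi_{j+1}\mid\varphi_j$. Put $D_j=\varphi_1\cdots\varphi_j$ and $D_0=1$. Note that $\deg\varphi_j\le n/j$.

**Remark 1.** The eigenvalues have absolute value at most $2^\beta$. Let $h\in\mathbb Z[\lambda]$ be monic of degree at most $n$, with only eigenvalues as roots. Then its coefficients have $O(\beta\deg h)$ bits. The $i$-th coefficient of the power series inverse of its reversal is at most $2^{n+i+i\beta}$ in absolute value. Hence, when an integer polynomial of degree at most $n$ is divided by $h$, the coefficients of the quotient and remainder are longer than its own by only $O(n\beta)$ bits.

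We recall the notions of Tajima et al. (2022). Let $f$ be a monic irreducible factor of $\chi_A$ of degree $d$, and let $L_A(b)=\operatorname{span}_{\mathbb Q}\{A^ib\mid i\ge0\}$. Nonzero vectors $b_1,\dots,b_s$ form a *Jordan-Krylov basis* if
$$\ker f(A)^n=L_A(b_1)\oplus\cdots\oplus L_A(b_s).$$
For a monic polynomial $h$, let $\psi_h(\mu,\lambda)=(h(\mu)-h(\lambda))/(\mu-\lambda)$. If $\ell$ is the least exponent with $f(A)^\ell b=0$, put
$$p^{(i)}(\lambda,b)=\psi_f(A,\lambda E)^i f(A)^{\ell-i}b\ \operatorname{rem}\ f(\lambda),\qquad 1\le i\le\ell. \tag{1}$$
At a root $\alpha$ of $f$, these vectors form a Jordan chain. The chains of a Jordan-Krylov basis form a basis of the generalized eigenspace of $\alpha$.

We use a version of the root polynomials of Gohberg et al. (1982).

**Definition.** Let $h\in\mathbb Z[\lambda]$ be monic. A vector $w\in\mathbb Z[\lambda]^n$ is a *root vector modulo $h$* if $\deg w<\deg h$ and $(\lambda E-A)w\equiv0\pmod h$. Its *head* is its coefficient of $\lambda^{\deg h-1}$. A family of root vectors $w_l$ modulo $h_l$ is *independent* if, for every $\alpha\in\mathbb C$, the vectors $w_l(\alpha)$ with $h_l(\alpha)=0$ are linearly independent.

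Reducing each $w_l$ modulo a monic divisor of $h_l$ preserves both properties.

**Lemma 1.** *Let $w$ be a root vector modulo $h$ with head $b$. Then $h(A)b=0$ and $w=\psi_h(A,\lambda E)b$, and the coefficients of $w$ span $L_A(b)$. If $h=f^\ell$, the right-hand side of (1) equals*
$$\frac1{(i-1)!}\,\frac{d^{i-1}w}{d\lambda^{i-1}}\ \operatorname{rem}\ f. \tag{2}$$

*Proof.* Comparing degrees gives
$$(\lambda E-A)w=h(\lambda)\,b. \tag{3}$$
Multiply the coefficient of $\lambda^a$ on each side by $A^a$ and sum over $a$. The left side telescopes to zero, so $h(A)b=0$. It follows that $\psi_h(A,\lambda E)b$ also solves (3), and hence equals $w$. The coefficients of $\psi_h$ with respect to $\lambda$ are monic polynomials in $\mu$ of degrees $0,\dots,\deg h-1$. This proves the assertion on the span.

Let $h=f^\ell$ and $f(\alpha)=0$. Modulo $(\lambda-\alpha)^\ell$, we have
$$\psi_h(\mu,\lambda)\equiv\frac{h(\mu)}{\mu-\lambda}\equiv\sum_{i=1}^{\ell}\frac{f(\mu)^\ell}{(\mu-\alpha)^i}(\lambda-\alpha)^{i-1},$$
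and $f(\mu)^\ell/(\mu-\alpha)^i=\psi_f(\mu,\alpha)^if(\mu)^{\ell-i}$. Thus (1) and (2) agree at the $d$ distinct roots of $f$. Both have degree less than $d$, so they are equal. ∎

**Lemma 2.** *The $\sum_l\deg h_l$ coefficient vectors of an independent family are linearly independent.*

*Proof.* Let $\alpha$ be a root of $h_l$ of multiplicity $\ell$, and let $t_0,\dots,t_{\ell-1}$ be the first Taylor coefficients of $w_l$ at $\alpha$. By (3), $(A-\alpha E)t_0=0$ and $(A-\alpha E)t_i=t_{i-1}$. So they form a Jordan chain with eigenvector $w_l(\alpha)$. Jordan chains with linearly independent eigenvectors are linearly independent, and so are distinct generalized eigenspaces. The complex span of the coefficient vectors therefore has dimension at least $\sum_l\deg h_l$. ∎

## 3. Root vectors from minors of the resolvent

Let $R=(\lambda E-A)^{-1}=\sum_{a\ge0}A^a\lambda^{-a-1}$.

**Lemma 3.** *The products of $D_j$ with the $j\times j$ minors of $R$ are polynomials with no common root. This holds for a matrix over any field and its own invariant factors. For $X,Y\in\mathbb Z^{n\times j}$ with entries bounded by $n^{O(1)}$, the polynomial $D_j\det(X^TRY)$ has degree at most $n$ and integer coefficients of $O(n\beta)$ bits.*

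*Proof.* By Jacobi's identity, the $j\times j$ minors of $R$ are, up to sign, the minors of order $n-j$ of $\lambda E-A$ divided by $\chi_A$. The monic gcd of the latter minors is $\chi_A/D_j$. This proves the first assertion.

Over $\mathbb Z$, the minors of $\lambda E-A$ have coefficients of $O(n\beta)$ bits. By Remark 1, so do their quotients by $\chi_A/D_j$. By the Cauchy–Binet formula, $D_j\det(X^TRY)$ is a sum of at most $4^n$ such quotients, each multiplied by a minor of $X$ and a minor of $Y$. ∎

Put $Q=100n^3$, and let $U,V\in\{1,\dots,Q\}^{n\times n}$. Denote their columns by $u_i,v_i$, and their first $j$ columns by $U_j,V_j$. Define
$$H_j=U_j^TRV_j,\qquad N_j=D_j\det H_j\in\mathbb Z[\lambda],\qquad N_0=1.$$
For $0\le j<l\le n$ with $N_j\ne0$, define
$$w_{j,l}=\varphi_{j+1}N_j\left(Rv_l-RV_jH_j^{-1}U_j^TRv_l\right). \tag{4}$$

**Lemma 4.** *The following hold.*

1. *The vector $w_{j,l}$ lies in $\mathbb Z[\lambda]^n$, has degree at most $n$, and has coefficients of $O(n\beta)$ bits.*
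2. *We have $(\lambda E-A)w_{j,l}\equiv0\pmod{\varphi_{j+1}}$ and $U_j^Tw_{j,l}=0$.*
3. *If $\varphi_{j+1}=\dots=\varphi_{j+r}$, then $\det(u_i^Tw_{j,l})_{j<i,l\le j+r}=N_j^{r-1}N_{j+r}$.*

*Proof.* Let $e_i$ be the $i$-th unit vector. By Schur's determinant formula, the $i$-th component of $w_{j,l}$ is $D_{j+1}\det([U_j\ e_i]^TR\,[V_j\ v_l])$. Lemma 3 gives (1).

By Cramer's rule, each component of $N_jH_j^{-1}U_j^TRv_l$ has the form $D_j\det(U_j^TRY)$, where $Y$ is $V_j$ with one column replaced by $v_l$. It is therefore an integer polynomial. Multiplying (4) by $\lambda E-A$, and by $U_j^T$, gives (2).

The matrix in (3) is $\varphi_{j+1}N_j$ times the Schur complement of $H_j$ in $H_{j+r}$. Its determinant is $N_j^r\varphi_{j+1}^r\det H_{j+r}/\det H_j=N_j^rN_{j+r}/N_j$. ∎

We call $k=1,2,4,\dots,K=2^{\lceil\log_2n\rceil}$ the *levels*, and put $m_k=\lceil n/k\rceil$. Thus $n\le km_k<3n$.

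**Definition.** The pair $(U,V)$ is *generic* if it satisfies two conditions.

* **(G1)** For every level $k$, with $m=m_k$, the block Hankel matrix $(U_m^TA^{a+b}V_m)_{0\le a,b<k}$ has rank at least $\deg D_m$.
* **(G2)** Every $N_j$ is coprime to $\chi_A$.

A prime $p$ is *good* for such a pair if both conditions remain true after reducing these matrices and polynomials modulo $p$.

**Lemma 5.** *A uniformly random pair $(U,V)$ is generic with probability at least $24/25$.*

The proof is given in Section 3.1.

**Lemma 6.** *For a generic pair, all primes that are not good divide one nonzero integer of $(n\beta)^{O(1)}$ bits. Modulo a good prime, $\det H_j=N_j/D_j$ is in lowest terms, and the invariant factors of $A$ are the reductions of the $\varphi_j$.*

*Proof.* For the integer, take the product of the resultants $\operatorname{Res}(\chi_A,N_j)$ and of one nonzero minor of order $\deg D_m$ from each Hankel matrix. Condition (G2) gives the assertion on lowest terms.

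Let $\bar D_j$ be the product of the first $j$ invariant factors of $A\bmod p$. By Lemma 3 over $\mathbb F_p$, it is the least common denominator of the $j\times j$ minors of $R\bmod p$. By Lemma 3 over $\mathbb Z$, the reduction of $D_j$ is a common denominator, so $\bar D_j\mid D_j$ modulo $p$. Conversely, $\bar D_j\det H_j$ is a polynomial, so $D_j\mid\bar D_j$ modulo $p$. ∎

### 3.1. A proof of Lemma 5

The generic rank in (G1) is known from the analysis of block Wiedemann algorithms (see Kaltofen and Villard, 2004). We give a direct argument, based on the following claim.

*If a $\mathbb C[\lambda]$-module has $m$ generators and dimension at most $km$, then it is spanned over $\mathbb C$ by $\lambda^ax_i$ $(a<k,\ i\le m)$ for suitable elements $x_i$.*

We use induction on $m$. Write the module as $\bigoplus_{i=1}^m\mathbb C[\lambda]\varepsilon_i$, with annihilators $g_m\mid\dots\mid g_1$. Then $\deg g_m\le k$. If $\deg g_1\le k$, take $x_i=\varepsilon_i$.

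Otherwise, $\deg g_i>k\ge\deg g_{i+1}$ for some $i<m$. Since $g_i$ splits, there is a polynomial $g$ of degree $k$ with $g_{i+1}\mid g\mid g_i$. The element $x_m=(g_i/g)\varepsilon_i+\varepsilon_{i+1}$ has annihilator $g$, so it generates a submodule of dimension $k$. The quotient has dimension at most $k(m-1)$, and the generator $\varepsilon_{i+1}$ is redundant in it. Applying the induction hypothesis to the quotient proves the claim.

Apply the claim to the sum of the first $m$ cyclic summands of $\mathbb C^n$, and to its dual. This gives complex matrices $V_m$ and $U_m$ for which the Hankel matrix has rank $\deg D_m$. Hence some minor of that order is a nonzero polynomial of degree at most $2n$ in the entries of $U,V$.

Let $\alpha$ be an eigenvalue. By Lemma 3, $N_j(\alpha)\ne0$ for some choice of unit vectors as the columns of $U_j,V_j$. So $N_j(\alpha)$ is also a nonzero polynomial of degree at most $2n$ in the entries.

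There are at most $2n$ levels and $n^2$ pairs $(j,\alpha)$. By the Schwartz–Zippel lemma, the failure probability is at most $2n(2n+n^2)/Q\le1/25$. ∎

## 4. Computing root vectors

We use fast integer and polynomial arithmetic, fast Chinese remaindering, and factorization of a polynomial of degree $k$ over $\mathbb F_p$ in expected $\tilde O(k^2\log p)$ operations (von zur Gathen and Gerhard, 2013). We also use the following results. A polynomial matrix is *column reduced* if the leading coefficient vectors of its columns are linearly independent.

* **(T1)** Let $P$ be a polynomial matrix over a field, with dimensions $O(m)$ and degree $O(k)$. Each of the following takes $\tilde O(m^\omega k)$ field operations: the determinant of a square $P$ (Labahn et al., 2017); a column reduced basis of $\{g\mid Pg\equiv0\bmod\lambda^\tau\}$ for $\tau=O(k)$ (Giorgi et al., 2003); and a basis of the right kernel module whose column degrees sum to $O(mk)$ (Zhou et al., 2012).
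* **(T2)** The invariant factors of an $n\times n$ matrix over a field can be computed in $O(n^3)$ operations (Storjohann, 1998).
* **(T3)** For nonsingular $M\in\mathbb Z^{n\times n}$, a Las Vegas algorithm computes the Smith invariants $\sigma_1\mid\dots\mid\sigma_n$ and vectors $\xi_i,\eta_i\in\{0,\dots,\sigma_i-1\}^n$ such that $M^{-1}-\sum_i\xi_i\eta_i^T/\sigma_i$ is integral. It takes $\tilde O(n^\omega\log(2\|M\|))$ expected bit operations (Birmpilis et al., 2023, main algorithm and Section 9).

The algorithm works in *trials*. A trial draws $U$, $V$ and $(n\beta)^{O(1)}$ primes. Each prime only has to avoid the divisors of a nonzero integer of $(n\beta)^{O(1)}$ bits that is determined before the prime is drawn. We draw the primes uniformly from $(T,2T]$, where $T$ is a sufficiently large fixed power of $n\beta$. They are then distinct, and avoid all these divisors, with probability at least $1-1/(100n)$. Drawing a prime, and an operation modulo it, each cost $\tilde O(1)$ in expectation.

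A trial is *lucky* if $(U,V)$ is generic and the primes behave in this way. The costs below are expected costs in a lucky trial. A trial is abandoned if a prime is repeated, an operation is undefined, an object has an unexpected dimension or degree, or one of the stated tests fails.

### 4.1. A matrix fraction modulo a prime

**Lemma 7.** *Let $p$ be good, let $k$ be a level, and let $m=m_k$. From $A^aV_m\bmod p$ $(a\le2k)$, one can compute matrices $S$ and $F$ over $\mathbb F_p[\lambda]$, of degree at most $k$, such that*
$$(\lambda E-A)S=V_mF \tag{5}$$
*and $F$ is a column reduced $m\times m$ basis of $\mathcal R=\{g\in\mathbb F_p[\lambda]^m\mid RV_mg\text{ is polynomial}\}$. This takes $\tilde O(m^\omega k^2)$ operations, including a test that certifies (5) and column reducedness for any prime.*

*Proof.* For $g=\sum_cg_c\lambda^c$, put $\rho(g)=\sum_cA^cV_mg_c$. The strictly proper part of $RV_mg$ is $R\rho(g)$, so $\mathcal R=\ker\rho$.

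The image $\mathcal K$ of $\rho$ is a submodule with $m$ generators. Its $i$-th invariant factor divides $\varphi_i$ by Lemma 6, so $\dim\mathcal K\le\deg D_m$. The Hankel matrix is the product of $\mathcal O=(U_m^TA^a)_{a<k}$ and $\mathcal C=[V_m\ \cdots\ A^{k-1}V_m]$. By (G1), the columns of $\mathcal C$ span $\mathcal K$, and $\mathcal O$ is injective on $\mathcal K$. In particular, $\mathcal R$ contains a vector $\lambda^ke_i+(\text{terms of lower degree})$ for each $i$. Hence $\mathcal R$ has rank $m$ and is generated by its elements of degree at most $k$.

Write $\lambda^{2k+1}H_m=\hat H+\Theta$, where $\hat H=\sum_{a\le2k}U_m^TA^aV_m\lambda^{2k-a}$ and $\Theta$ is strictly proper. Consider the pairs $(g,y)$ with
$$\hat Hg\equiv y\pmod{\lambda^{2k+1}}. \tag{6}$$
If $\deg g\le k$ and $0\le b<k$, the coefficient of $\lambda^{2k-b}$ in $\hat Hg$ is $U_m^TA^b\rho(g)$. Thus every solution of degree at most $k$ has $g\in\mathcal R$. Conversely, if $g\in\mathcal R$, then $H_mg$ is polynomial. So $-\Theta g$ is polynomial, solves (6), and has smaller degree than $g$. The solutions of degree at most $k$ are therefore exactly the pairs $(g,-\Theta g)$ with $g\in\mathcal R$ and $\deg g\le k$.

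Compute a column reduced basis of the solutions of (6) by (T1). Its columns of degree at most $k$ generate all solutions of degree at most $k$. So their $g$-parts generate $\mathcal R$. Their leading coefficient vectors are independent, because $\deg y<\deg g$. These $g$-parts form $F$.

Now form the product $(\sum_{a\le k}A^aV_m\lambda^{-a-1})F$. It consists of $\lceil n/m\rceil\le k$ square products, and costs $\tilde O(m^\omega k^2)$. Its polynomial part is $S$, and its coefficient of $\lambda^{-1}$ is $\rho(F)$. We test that $\rho(F)=0$, which implies (5), and that $F$ is column reduced. ∎

### 4.2. Computing Krylov sequences over the integers

**Proposition 8.** *In a lucky trial, the integer matrices $A^aV_{m_k}$ $(a\le2k)$ can be computed for all levels $k$ in $\tilde O(n^3\beta)$ bit operations. In any trial, they are correct if the tests are passed.*

*Proof.* Level $1$ takes two matrix products. Suppose that level $k<K$ is known, and put $m=m_k$. The entries of $A^aV_m$ for $a\le4k$ have $O(k\beta)$ bits, so it suffices to find them modulo $O(k\beta)$ primes.

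For each prime, apply Lemma 7. By (5),
$$SF^{-1}=\sum_{a\ge0}A^aV_m\lambda^{-a-1}.$$
Divide the $i$-th columns of $S$ and $F$ by $\lambda^{c_i}$, where $c_i$ is the degree of the $i$-th column of $F$. Both become polynomial matrices in $\lambda^{-1}$, and the second has an invertible constant term. Newton inversion and at most $k$ square products then give the terms with $a\le4k$ in $\tilde O(m^\omega k^2)$ operations.

Recover the integers by Chinese remaindering, and keep the first $m_{2k}$ columns. Reduction and reconstruction cost $\tilde O(n^2k\beta)$. The modular work costs $\tilde O(m^\omega k^3\beta)$, and $m^\omega k^3\le(mk)^3<27n^3$. There are $O(\log n)$ levels, which proves the bound. ∎

### 4.3. Root vectors for the leading invariant factors

**Proposition 9.** *Suppose that $\varphi_t\ne1$, and that the degrees of the $\varphi_j$ and the output of Proposition 8 are known. In a lucky trial, one can compute $\varphi_1,\dots,\varphi_t$ and an independent family of root vectors $w_l$ modulo $\varphi_l$ $(l\le t)$ in $\tilde O(n^3t^{\omega-2}\beta)$ bit operations. In any trial that passes the tests, each computed $w_l$ is a root vector modulo the computed $\varphi_l$, and both have coefficients of $O(n\beta)$ bits.*

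*Proof.* We proceed in four steps.

*Choice of the family.* Assign the index $l$ to level $k$ if $m_{2k}<l\le m_k$, with the convention $m_{2K}=0$. Then $\deg\varphi_l\le n/l<2k$. If a level receives an index $l\le t$, then $m_k\le2t$.

Within each level, split the indices $l\le t$ into maximal *runs* $j+1,\dots,j+r$ on which $\deg\varphi_l$, and hence $\varphi_l$, is constant. A level has at most $\min(m_k,2k)$ runs. For $l$ in such a run, put
$$w_l=w_{j,l}\ \operatorname{rem}\ \varphi_l.$$
By Lemma 4 and Remark 1, this is a root vector with coefficients of $O(n\beta)$ bits.

For an eigenvalue $\alpha$, the indices $l\le t$ with $\varphi_l(\alpha)=0$ form an initial segment that is a union of runs. On this segment the matrix $(u_i^Tw_l(\alpha))$ is block triangular, by Lemma 4. Its diagonal blocks have determinants $N_j(\alpha)^{r-1}N_{j+r}(\alpha)$, which are nonzero by (G2). So the family is independent.

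*One run modulo a good prime.* Let $m=m_k$ and $\varphi=\varphi_{j+1}$, and take $S,F$ from Lemma 7. For $i\le m$, let $G_i$ be $F$ with its first $i$ rows replaced by $U_i^TS$. By (5),
$$G_iF^{-1}=\begin{pmatrix}H_i&U_i^TR\,[v_{i+1}\ \cdots\ v_m]\\0&E\end{pmatrix}. \tag{7}$$
Thus $\det H_i=\det G_i/\det F$. Reducing this fraction for $i=j$ and $i=j+1$ gives $N_j$, $D_j$ and $D_{j+1}$, by Lemma 6. Hence it also gives $\varphi$.

Let $J=[e_{j+1}\ \cdots\ e_{j+r}]$ and $Z=\varphi N_jG_j^{-1}J$. Inverting (7) and comparing with (4), we obtain
$$SZ=RV_mFZ=[w_{j,j+1}\ \cdots\ w_{j,j+r}].$$
The nonzero entries of $FZ/\varphi$ are $N_j$ and components of $-N_jH_j^{-1}U_j^TRv_l$. They are polynomials, by the proof of Lemma 4. Since $RV_mFZ$ is polynomial too, the columns of $FZ$ lie in $\mathcal R$. Hence $Z$ is a polynomial matrix.

To find $Z$ modulo $\varphi$, compute a kernel basis $\binom XY$ of $[G_j\ \ {-\varphi J}]$ by (T1). The block $Y$ is $r\times r$. The columns of $\binom Z{N_jE}$ lie in this kernel, so $Z=XC$ and $N_jE=YC$ for some polynomial matrix $C$. By (G2), $Y$ is invertible modulo $\varphi$, and
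$$Z\equiv N_jXY^{-1}\pmod\varphi.$$
Reducing $X$ and $Y$ modulo $\varphi$ costs $\tilde O(m^2k)$. To invert $Y$, factor $\varphi$ over $\mathbb F_p$, invert modulo each irreducible factor, lift by Newton iteration, and combine the results. The whole run costs $\tilde O(m^\omega k+k^2)$.

*Total cost.* All runs of one level cost $\tilde O(m^\omega k^2)$ per prime. Collect their reduced matrices $Z$ into one matrix $\bar Z$, which has at most $m$ columns and degree less than $2k$. Compute $S\bar Z$ and $F\bar Z$ within the same bound. Reducing the column of $S\bar Z$ with index $l$ modulo $\varphi_l$ gives $w_l\bmod p$.

Now $m^\omega k^2\le9n^2(2t)^{\omega-2}$, and $O(n\beta)$ primes suffice. Reducing the Krylov data and reconstructing the output cost $\tilde O(n^3\beta)$. This gives the stated bound.

*Tests.* For every prime, test that the column of $F\bar Z$ with index $l$ is divisible by $\varphi_l$. By (5), this implies
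$$(\lambda E-A)w_l-\varphi_lb_l\equiv0\pmod p,$$
where $b_l$ is the coefficient of $\lambda^{\deg\varphi_l-1}$ in $w_l$. Let $\Gamma=2^{O(n\beta)}$ be an a priori bound for $\|w_l\|$, $\|\varphi_l\|$ and $n\|A\|$. Use primes whose product exceeds $3\Gamma^2$, and test that the reconstructed objects obey the bound $\Gamma$. The left side above then has coefficients of absolute value at most $3\Gamma^2$. It therefore vanishes over $\mathbb Z$. ∎

### 4.4. Root vectors for invariant factors of small degree

The next result is used only in the second part of the main theorem.

**Proposition 10.** *Let $t<s$ with $\varphi_s\ne1$, and put $\delta=n/t$. In a lucky trial, the family of Proposition 9 can be extended to an independent family for $l\le s$, with coefficients of $O(n\delta\beta)$ bits, in $\tilde O((n^3\delta+n^\omega\delta^3)\beta)$ bit operations. The additional random matrices and vectors fail with probability at most $1/50$. In any trial that passes the tests, each computed $w_l$ is a root vector modulo the computed $\varphi_l$.*

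*Proof.* For $l>t$ we have $\deg\varphi_l<\delta$. By Remark 1, these polynomials can be found from (T2) modulo $O(\delta\beta)$ good primes, at cost $\tilde O(n^3\delta\beta)$. Fewer than $\delta$ of them are distinct. Fix one, say $\varphi=\sum_{a\le\gamma}\theta_a\lambda^a$ of degree $\gamma$, and treat all indices $l>t$ with $\varphi_l=\varphi$ together.

*A kernel basis of small absolute value.* Compute $B=\varphi(A)$ by Horner's rule, at cost $\tilde O(n^\omega\delta^2\beta)$. Its entries have $O(\delta\beta)$ bits, and its nullity is $\kappa=\sum_i\min(\gamma,\deg\varphi_i)$. Draw $X,Y\in\{1,\dots,Q\}^{n\times\kappa}$ uniformly, and put $M=B+XY^T$.

For the analysis, let $Z_0$ be a real orthonormal basis of $\ker B$. If $Y=Z_0$ and $X$ spans a complement of the image of $B$, then $M$ is nonsingular. So the random $M$ is singular with probability at most $2n/Q$. If it is nonsingular, the identity $MZ_0=X(Y^TZ_0)$ shows that
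$$Z=M^{-1}X=Z_0(Y^TZ_0)^{-1}$$
is a basis of $\ker B$.

We bound $Z$ by a standard argument for random matrices. The Euclidean length of its $i$-th column is the reciprocal of the distance from row $i$ of $Y^TZ_0$ to the span of the other rows. Fix the other rows, and a unit vector $\zeta$ orthogonal to them. The distance is at least $|y_i^TZ_0\zeta|$, where $y_i$ is the $i$-th column of $Y$. Some coordinate of the unit vector $Z_0\zeta$ has absolute value at least $n^{-1/2}$. Given the other entries of $y_i$, at most one value of the corresponding entry makes $|y_i^TZ_0\zeta|<1/(2\sqrt n)$. Hence $\|Z\|\le2\sqrt n$, except with probability at most $n/Q$.

Draw $c_l\in\{1,\dots,Q\}^\kappa$ uniformly, and put $z_l=Zc_l$. For $a\le\gamma$ we have $\|A^az_l\|\le\Lambda$, where $\Lambda=2n^{3/2}Q\,2^{\gamma\beta}=2^{O(\delta\beta)}$.

*Fractional parts.* Apply (T3) to $M$, at cost $\tilde O(n^\omega\delta\beta)$. Then
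$$A^az_l\equiv\sum_i\frac{(A^a\xi_i\operatorname{rem}\sigma_i)(\eta_i^TXc_l\operatorname{rem}\sigma_i)}{\sigma_i}\pmod{\mathbb Z^n}. \tag{8}$$
We have $\sum_i\log\sigma_i=\log|\det M|=O(n\delta\beta)$. Cutting the $\xi_i$ and $\eta_i$ into pieces of $\lceil\delta\beta\rceil$ bits therefore produces $O(n)$ vectors. So all factors in the numerators, for all $a\le\gamma$ and all $l$, cost $\tilde O(n^\omega\delta^2\beta)$.

Accumulate each component of (8) modulo $1$, in the order $i=1,\dots,n$. The $i$-th partial sum has denominator $\sigma_i$, so one component costs $\tilde O(n\delta\beta)$.

*Integer parts and tests.* Let $q>2(n\|A\|+1)\Lambda$ be a product of $O(\delta\beta)$ primes that do not divide $\det M$. Compute all $A^aM^{-1}Xc_l$ modulo $q$, at cost $\tilde O(n^\omega\delta^2\beta)$. Together with (8), this determines the rational vector $\tilde z_a$ with entries in $[-q/2,q/2)$ and $\tilde z_a-A^az_l\in q\mathbb Z^n$.

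Test that $\|\tilde z_a\|\le\Lambda$ for all $a\le\gamma$, and that $\sum_a\theta_a\tilde z_a=0$. If the random choices succeed, then $\tilde z_a=A^az_l$ and both tests are passed. Whenever they are passed, $A\tilde z_a-\tilde z_{a+1}$ lies in $q\mathbb Z^n$ and has norm less than $q$, so it is zero. Thus $\varphi(A)\tilde z_0=0$, and
$$w_l=\sigma_n\psi_\varphi(A,\lambda E)\tilde z_0$$
is a root vector. We compute it as the polynomial part of $\sigma_n\varphi(\lambda)\sum_a\tilde z_a\lambda^{-a-1}$.

Since $\sum_l\deg\varphi_l\le n$, there are $O(n^2)$ components over all $l$ and $a$. Each costs $\tilde O(n\delta\beta)$, including its share of the last products. The other steps cost $\tilde O(n^\omega\delta^2\beta)$ for each distinct $\varphi$. This gives the stated bound.

*Independence.* Let $\varphi(\alpha)=0$. For each $i\le l$, the cyclic summand $\mathbb C[\lambda]/(\varphi_i)$ contains the element $\varphi_i/\varphi$ of $\ker B$. The map $\psi_\varphi(A,\alpha E)$ sends it to $\varphi_i/(\lambda-\alpha)\ne0$. So this map has rank at least $l$ on $\ker B$. The vectors $c_l$ for which $w_l(\alpha)$ lies in the span of $w_1(\alpha),\dots,w_{l-1}(\alpha)$ thus belong to a proper subspace. This event has probability at most $1/Q$.

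There are at most $n$ pairs $(l,\alpha)$. The total failure probability is at most $(3n^2+n)/Q\le1/50$. ∎

### 4.5. An algorithm for the Jordan chains

**Algorithm 1** (one trial)

**Input:** A matrix $A\in\mathbb Z^{n\times n}$, a monic irreducible factor $f$ of $\chi_A$, and a threshold $t_0\ge1$.

**Output:** A Jordan-Krylov basis of $\ker f(A)^n$ and its Jordan chains, or failure.

1. Compute the invariant factors of $A$ modulo a random prime $p_0$, and record their degrees. Let $\ell_j$ be the largest exponent for which $f^{\ell_j}$ divides the $j$-th one, and let $\nu$ be the corresponding exponent for their product. Test that $\sum_j\ell_j=\nu$.
2. Put $s=\#\{j\mid\ell_j>0\}$ and $t=\min(s,t_0)$.
3. Draw $U,V$, and compute the Krylov sequences by Proposition 8.
4. Compute $\varphi_l$ and $w_l$ for $l\le t$ by Proposition 9. If $t<s$, compute them for $t<l\le s$ by Proposition 10.
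5. For $l\le s$, test that $f^{\ell_l}\mid\varphi_l$, and replace $w_l$ by $w_l\operatorname{rem}f^{\ell_l}$.
6. Test that the $d\nu$ coefficient vectors of the $w_l$ are linearly independent modulo a new prime.
7. Return the heads $b_l$ of the $w_l$, and the vectors (2) for $w=w_l$ and $1\le i\le\ell_l$.

## 5. The bit complexity of the algorithm

We state the conclusion first.

**Theorem 11.** *Let $A\in\mathbb Z^{n\times n}$, let $f$ be a monic irreducible factor of $\chi_A$, and let $s$ be the number of Jordan blocks of $A$ for one root of $f$. Let $2<\omega\le3$ be a feasible exponent of matrix multiplication. From $A$ and $f$, a Las Vegas algorithm computes an integral Jordan-Krylov basis of $\ker f(A)^n$ and all its Jordan chains (1), within either of the following expected bounds.*

1. *$\tilde O(n^3s^{\omega-2}\beta)$ bit operations. In this case every output integer has $O(n\beta)$ bits.*
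2. *$\tilde O(n^{4-1/(\omega-1)}\beta)$ bit operations, provided that $\omega\le1+\sqrt2$.*

For the proof, it remains to estimate the last three steps.

**Lemma 12.** *If the coefficients of the $w_l$ and $\varphi_l$ have at most $L\ge n\beta$ bits, then Steps 5–7 cost $\tilde O(n^2L)$ bit operations and produce integers of $O(L)$ bits.*

*Proof.* A derivative of order less than $n$ lengthens the coefficients by $O(n\log n)$ bits. With Remark 1, this gives the size bound. All divisors are monic, so we may compute the remainders modulo a power of two with $O(L)$ bits.

Step 5 takes $\tilde O(n\sum_l\deg\varphi_l)=\tilde O(n^2)$ operations in this ring. Step 6 costs $\tilde O(n^2L+n^3)$ bit operations.

In Step 7, we need the derivatives of orders $0,\dots,\ell-1$, modulo $f$, of each component $g$ of $w_l$, where $\ell=\ell_l$. We use the recursion of van der Hoeven and Lecerf (2017). With $\ell'=\lceil\ell/2\rceil$, the first $\ell'$ derivatives are obtained from $g\operatorname{rem}f^{\ell'}$, and the others from $g^{(\ell')}\operatorname{rem}f^{\ell-\ell'}$. This is valid because the $i$-th derivative of a multiple of $f^c$ is a multiple of $f^{c-i}$ for $i\le c$. The recursion takes $\tilde O(d\ell)$ ring operations per component, and hence $\tilde O(n^2)$ in all. The exact divisions by factorials are done last, over $\mathbb Z$. ∎

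**A proof of Theorem 11.** We repeat Algorithm 1 until it returns an output.

*Correctness.* Suppose that a trial, lucky or not, passes all tests. After Step 5, each $w_l$ is a root vector modulo $f^{\ell_l}$. By Lemma 1 and Step 6, the spaces $L_A(b_l)\subset\ker f(A)^{\ell_l}$ have dimensions $d\ell_l$, and their sum is direct, of dimension $d\nu$. The multiplicity of $f$ in $\chi_A$ cannot decrease on reduction modulo $p_0$. Hence $\dim\ker f(A)^n\le d\nu$, and the $b_l$ form a Jordan-Krylov basis. The dimensions also show that $\ell_l$ is the least exponent with $f(A)^{\ell_l}b_l=0$. By Lemma 1, Step 7 returns the chains (1).

*Cost of a lucky trial.* We require $p_0$ to be good for some fixed generic pair, and not to divide the resultant of $f$ and the part of $\chi_A$ coprime to $f$. Step 1 then finds the true degrees, exponents and $s$, at cost $\tilde O(n^3\beta)$. By Lemma 2, the prime in Step 6 only has to avoid the divisors of one nonzero minor.

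For part 1, take $t_0=n$. Propositions 8 and 9 and Lemma 12 give the stated cost and size.

For part 2, take $t_0=\lceil n^{1/(\omega-1)}\rceil$. Then $n^3t^{\omega-2}=O(n^{4-1/(\omega-1)})$. If $t<s$, then $\delta\le n^{(\omega-2)/(\omega-1)}$, so $n^3\delta$ obeys the same bound. The condition $\omega\le1+\sqrt2$ is equivalent to $2(\omega-2)\le(3-\omega)(\omega-1)$. It gives $\delta^2\le n^{3-\omega}$, that is, $n^\omega\delta^3\le n^3\delta$. Proposition 10 and Lemma 12, with $L=O(n\delta\beta)$, complete the estimate.

*Expected time.* We also abandon a trial if it exceeds a large constant multiple of this cost bound, evaluated at the value of $s$ found in Step 2. By Lemma 5, Proposition 10, the choice of primes and Markov's inequality, a trial succeeds with probability at least $1/2$. The value of $s$ is wrong with probability at most $1/(100n)$, and the time limit is then too large by a factor of at most $n$. The expected total time thus has the same order as the cost bound. ∎

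**Corollary 13.** *Let $s$ be the number of nonconstant invariant factors of $A$. A Las Vegas algorithm computes the Frobenius form $C$ of $A$, and a nonsingular integer matrix $P$ with $AP=PC$, within either bound of Theorem 11, under the same conditions on $\omega$. With the first bound, the entries of $P$ have $O(n\beta)$ bits.*

*Proof.* Read $s$ and the degrees from the invariant factors modulo $p_0$, and perform Steps 3 and 4. Let $P$ consist of the $n$ coefficient vectors of the $w_l$. Comparing coefficients in (3) gives $AP=PC$, where $C$ is block diagonal with the companion matrices of the $\varphi_l$. Test that $\varphi_{l+1}\mid\varphi_l$, and that $P$ is nonsingular modulo a new prime. These tests certify the result. By Lemma 2, they are passed when the random choices succeed. ∎

### 5.1. A lower bound for the size of the output

**Proposition 14.** *Let $n=9\ell$, and let $a\ge7$ be an integer. There is a matrix $A\in\mathbb Z^{n\times n}$ with $\|A\|=a$ whose eigenvalue $0$ has a single Jordan block, of size $\ell$, with the following property. Every rational Jordan chain of length $\ell$ for this eigenvalue, with its entries written as binary fractions, occupies at least $\ell^3\log_2a$ bits.*

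*Proof.* Let $A$ send $(x_1,\dots,x_\ell,y_1,\dots,y_{8\ell})$ to
$$(x_2,\dots,x_\ell,0,\ y_1-ax_1,\ y_2-ay_1,\ \dots,\ y_{8\ell}-ay_{8\ell-1}).$$
Then $\chi_A=\lambda^\ell(\lambda-1)^{8\ell}$, and $\ker A$ is spanned by one vector with $x_1\ne0$.

Let $p_0,\dots,p_{\ell-1}$ be a chain with eigenvector $p_0$, and put $w=\sum_kp_k\lambda^k$. Since $(\lambda E-A)w\equiv0\pmod{\lambda^\ell}$, the components of $w$ satisfy
$$y_i(\lambda)\equiv a^i(1-\lambda)^{-i}x_1(\lambda)\pmod{\lambda^\ell},\qquad x_1(0)\ne0.$$
The coefficient of $\lambda^j$ in $(1-\lambda)^{-i}$ is a polynomial in $i$ of degree $j$. So the $y_i$-entry of $p_k$ is $a^iP_k(i)$, where $P_k$ is a nonzero polynomial of degree $k<\ell$.

Call an entry *short* if its numerator and denominator are at most $a^\ell$ in absolute value. Fix $k$, and suppose that fewer than $\ell$ entries of $p_k$ are not short. Then there are $\ell$ short entries with $6\ell<i\le8\ell$, and $|P_k(i)|\le a^{-5\ell}$ at each of them. Since $P_k$ has fewer than $\ell$ zeros, there is also a nonzero short entry at some $i_0\le2\ell$. Lagrange interpolation at the $\ell$ distinct integer nodes gives
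$$|P_k(i_0)|\le a^{-5\ell}\sum_{j=0}^{\ell-1}\frac{(8\ell)^{\ell-1}}{j!\,(\ell-1-j)!}=a^{-5\ell}\frac{(16\ell)^{\ell-1}}{(\ell-1)!}\le44^\ell a^{-5\ell}.$$
The entry at $i_0$ thus has absolute value at most $44^\ell a^{-3\ell}<a^{-\ell}$. This is impossible for a nonzero short entry.

Each of the $\ell$ vectors therefore has at least $\ell$ entries of at least $\ell\log_2a$ bits. ∎

## 6. A worked example

Let
$$A=\begin{pmatrix}1&-1&1\\2&-2&2\\1&-1&1\end{pmatrix},\qquad f=\lambda.$$
Here $A^2=0$, $\varphi_1=\lambda^2$, $\varphi_2=\lambda$, and $R=(\lambda E+A)/\lambda^2$. For readability we take $U=V=E$, which satisfies (G1) and (G2), with $N_1=\lambda+1$ and $N_2=\lambda-1$.

For the first index, (4) gives $w_1=\lambda^2Re_1=(\lambda+1,2,1)^T$. Its head is $b_1=e_1$, and (2) gives the chain
$$p^{(2)}=(1,0,0)^T,\qquad p^{(1)}=(1,2,1)^T.$$

The second index belongs to level $k=2$, where $m=2$. We may take
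$$F=\begin{pmatrix}\lambda^2&\lambda\\0&\lambda\end{pmatrix},\qquad S=\begin{pmatrix}\lambda+1&1\\2&1\\1&0\end{pmatrix},\qquad G_1=\begin{pmatrix}\lambda+1&1\\0&\lambda\end{pmatrix}.$$
Then $Z=\lambda(\lambda+1)G_1^{-1}e_2=(-1,\lambda+1)^T$, and $SZ=(0,\lambda-1,-1)^T$. Reduction modulo $\lambda$ gives the eigenvector $b_2=(0,-1,-1)^T$. The three vectors are linearly independent, so $\{b_1,b_2\}$ is a Jordan-Krylov basis.

## 7. Concluding remarks

We have bounded the bit complexity of computing a Jordan-Krylov basis and its Jordan chains for an arbitrary integer matrix. The saving comes from the way primes are allotted. Large Krylov blocks are processed modulo few primes, and only blocks of size $O(s)$ are processed at the full precision of the output. A rational matrix can be treated after multiplication by a common denominator, with $\beta$ taken from the resulting integer matrix.

When $s$ is at most polylogarithmic, Theorem 11 and Proposition 14 determine the worst-case complexity up to logarithmic factors. For unrestricted $s$, a gap remains between the exponents $3$ and $4-1/(\omega-1)$. Closing this gap and removing the randomization are left open. The algorithm has not been implemented, so we make no claim about its speed in practice.
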